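# ONE WEIGHT PER BIT: THE EXACT CAPACITY OF RANDOM CONVOLUTIONAL NETWORKS FOR STRONG LOTTERY TICKETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The strong lottery ticket hypothesis asserts that a random network can be pruned to approximate any sufficiently smaller network. Known proofs shape the random network after the target, so they tell us neither what a given random network contains nor what "smaller" should mean. We answer both questions for convolutional neural networks (CNNs) that are run on a polynomially padded image and exceed a minimum width and depth. With high probability, such a CNN with $N$ random weights contains every function that can be evaluated quickly in parallel from a file of $(1-o(1))N$ bits, whatever the architecture of the target. No network can exceed one bit per weight. All but a vanishing fraction of the pruning mask is the file itself.

## 1 INTRODUCTION

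Trained networks can often lose most of their weights and keep their accuracy. Frankle & Carbin (2019) found that sparse trainable subnetworks are already present at initialization. Zhou et al. (2019) and Ramanujan et al. (2020) found subnetworks that need no training at all. This led to the *strong lottery ticket hypothesis* (SLTH): a random network, which we call the *host*, can be pruned to approximate any sufficiently smaller *target*.

Malach et al. (2020) proved a version of the SLTH for dense networks, and Pensia et al. (2020) and Orseau et al. (2020) made the overhead logarithmic. For CNNs, da Cunha et al. (2022) showed that $O(k\log(k\ell/\varepsilon))$ random weights suffice for a target with $k$ parameters and $\ell$ layers.

These theorems start from the architecture of the target and enlarge each of its layers. The hypothesis starts from the host and asks what it contains. Does a narrow $3\times3$ CNN contain a wide CNN with large kernels, or an attention model? Is the right measure of the target its parameter count, or something smaller? One obstruction is evident: a host with $N$ weights has only $2^N$ subnetworks.

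**Our contributions.** We prove that, for CNN hosts above a minimum width and depth, this obstruction is asymptotically the only one. We feed the host a zero-padded image and a constant channel. It has the same number of channels in all hidden layers, and its shape is otherwise unrelated to the target.

> **Informal version of Theorem 1.** Take a random CNN with $N$ weights, at least polylogarithmically many channels, and at least $T\cdot\mathrm{polylog}$ layers, the first and last of which are dilated. With high probability, it can be pruned to approximate, uniformly over inputs, every function that can be evaluated in $T$ parallel steps from a file of $(1-o(1))N$ bits. The same holds without dilations if the CNN is deeper.

The theorem has four consequences.

- A model with $k$ parameters of $b$ bits costs $(1+o(1))kb$ random weights, whatever its architecture, and less if its file can be compressed. The constant $1$ is optimal.
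- The targets of da Cunha et al. (2022) cost $(1+o(1))\,k(\log_2(\ell/\varepsilon)+5)$ weights, for all widths and kernel sizes at once (Corollary 1). The host may have exponentially fewer channels than the target.
- CNNs are optimal hosts target by target. If any random network with $m$ uniform weights and a fast parallel forward pass contains a target, so does a random CNN with $(1+o(1))m$ weights (Corollary 2).
- A vanishing fraction of the mask is computed once for a whole family of targets. The rest is a copy of the file and does not depend on the random weights.

The proof does not approximate the parameters of the target one at a time. It uses weight sharing: since each kernel acts at every position, different positions can measure different weights. A CNN can thus read its own pruning mask in one forward pass, and a few more layers can then execute the mask as a file.

**Roadmap.** We review related work next. Section 2 states the results with the ideas of their proofs, and Section 3 gives applications. Detailed proofs are in Section 4 and the appendices.

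### 1.1 Related Work

The SLTH has been extended to residual networks and general activations with one extra layer (Burkholz, 2022a;b), to equivariant networks (Ferbach et al., 2023), to structured pruning (da Cunha et al., 2023), to prescribed sparsity (Natale et al., 2024), and to quantized weights (Kumar & Natale, 2026). In all these works the host follows the layers of the target. The universal tickets of Burkholz et al. (2022) serve many tasks, but need a trained last layer. The counting obstruction is used by Pensia et al. (2020). Masks have been used empirically as compressed files by Zhou et al. (2019) and Wu et al. (2025).

With freely chosen weights, CNNs can simulate dense networks (Oono & Suzuki, 2019; Petersen & Voigtlaender, 2020) and trade channels for depth (Stier, 2026). Networks that execute programs appear in Siegelmann & Sontag (1995) and Giannou et al. (2023), and programmable circuits in Valiant (1976). Meeting a counting bound with a large table and a small decoder is the principle of local coding of Lupanov (1965).

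We borrow several tools:

- two-layer subset-sum gadgets (Lueker, 1998; Pensia et al., 2020; da Cunha et al., 2022);
- exponentially growing dilations (Yu & Koltun, 2016), and the fact that zero padding reveals position (Kayhan & van Gemert, 2020);
- memory access by sorting (Batcher, 1968; Nassimi & Sahni, 1981);
- bit extraction (Bartlett et al., 1998), repaired by a median of shifted copies as in Lu et al. (2021).

The main new ingredient is the reading of the mask in Lemma 1.

## 2 THEORETICAL RESULTS

We write $\sigma$ for the ReLU, $*$ for convolution, $\odot$ for the entrywise product, and $\|\cdot\|_{\max}$ for the largest absolute value of an entry. Further conventions are in Section 4.1.

Fix powers of two $2\le D\le Q$, and put $P=Q^2$ and $M=2DQ$. Inputs and outputs are $D\times D$ arrays. A tensor of another shape is handled by listing its entries in such an array.

We describe targets by a standard model of parallel computation with concurrent reads.

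**Definition 1** (Program). *A $(P,T,s)$-program $\Pi$ runs on processors $0,\dots,P-1$, each with $10s$ bits of memory. It is a list of at most $T$ instructions, each executed by all processors simultaneously.*

- *A **gate** overwrites a specified bit with the NAND of two specified bits.*
- *A **read** interprets $\log_2P$ specified bits as the number of a processor, and copies a specified bit of that processor to a specified local bit.*

*Numbers are multiples $y$ of $2^{-s}$ in $[-2,2)$, stored as the $(s+2)$-bit integers $2^s(y+2)$. Processors are identified, row by row, with the cells of a $Q\times Q$ square.*

*The input consists of a vector $\boldsymbol z\in[-1,1]^m$, with $m\le P$, and an array $\hat{\mathbf X}\in[0,1]^{D\times D}$ of numbers, placed in the top-left corner and padded with zeros. Each processor starts with its own index and its pixel. Processor $e<m$ also gets the bit $\mathbf 1_{z_e\ne0}$ and the number nearest to $z_e$. All other bits are zero. The output $\Pi(\boldsymbol z,\hat{\mathbf X})$ is the array of numbers left in a specified location by the processors of the $D\times D$ corner.*

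Let $f$ be defined on a subset of $[0,1]^{D\times D}$. We say that $\Pi$ *computes $f$ within $\varepsilon$ from $\boldsymbol z$* if

$$\|\Pi(\boldsymbol z,\hat{\mathbf X})-f(\mathbf X)\|_{\max}\le\varepsilon\qquad\text{whenever}\quad\|\hat{\mathbf X}-\mathbf X\|_{\max}<2^{-s}.$$

In the main case $\Pi$ uses only the bits $p_e=\mathbf 1_{z_e\neq0}$, and we say that it computes $f$ from the *file* $\boldsymbol p$.

The feature maps of the host live on the *canvas* $\{0,\dots,M-1\}^2$. Let $\bar{\mathbf X}$ be $\mathbf X$ placed in its top-left corner and padded with zeros, and let $\mathbf 1$ be the all-ones map. The host is

$$g(\mathbf X)=\mathbf W^L*\sigma\big(\cdots\sigma(\mathbf W^1*(\bar{\mathbf X},\mathbf 1))\big),$$

read on the $D\times D$ corner. It has an even number $L$ of layers, $c$ channels in each hidden layer, one output channel, and $d\times d$ kernels with $d\ge3$ odd. Its weights are i.i.d. $\mathrm{Unif}([-1,1])$. We write $g_{\mathbf S}$ for the host pruned by a mask $\mathbf S$. The host *contains $f$ within $\varepsilon$* if $\sup_{\mathbf X}\|g_{\mathbf S}(\mathbf X)-f(\mathbf X)\|_{\max}\le\varepsilon$ for some $\mathbf S$.

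Let $C$ be a sufficiently large universal even integer, and set

$$c_*=Cs^2,\qquad L_*=C\rho\,(T+s)s^3 .$$

The value of $\rho$ depends on the kind of host.

- A *plain* host has no dilations, and $\rho=M$.
- In a *dilated* host, $\rho=\log_2M$. If $t$ is among the first or the last $L_*$ layers, then layer $t$ has dilation $2^{\lfloor t/2\rfloor\bmod\rho}$. The other layers have dilation $1$.

In each hidden layer we call the first $c_*$ channels *reserved* and the others *free*. The *table* $\boldsymbol w$ lists the weights between free channels in the tensors $\mathbf W^t$ with $L_*<t\le L-L_*$. Its length is

$$m=d^2(c-c_*)^2(L-2L_*).$$

Given $\delta\in(0,1)$, we assume throughout that

$$c>c_*,\qquad L>2L_*,\qquad P\ge16m,\qquad 2^s\ge LcM^2/\delta.\tag{1}$$

Our first goal is to turn the masked table into a feature map. Section 4.1 fixes a scale $\beta>0$, distinct cells $\omega_0,\dots,\omega_{m-1}$ of the top-left $Q\times Q$ square, and offsets $a_e\in\{1,2\}$. The *picture* $\mathbf A_{\boldsymbol z}$ of $\boldsymbol z$ is the $Q$-periodic map that equals $\beta(a_e+z_e)$ at $\omega_e$ and vanishes on the rest of the square. That section also defines an event $E$, of probability at least $1-\delta/2$, on which all the subset-sum problems that we need are solvable.

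**Lemma 1** (Reading the mask). *On $E$, the weights of the first $L-L_*+4$ layers that lie outside the table can be pruned so that the following holds. For every mask $\boldsymbol p\in\{0,1\}^m$ on the table and every $\mathbf X\in[0,1]^{D\times D}$, three fixed channels of layer $L-L_*+4$ are within $2^{-7s}$ of $\mathbf 1$, $\bar{\mathbf X}$ and $\mathbf A_{\boldsymbol p\odot\boldsymbol w}$ in maximum norm.*

*Proof idea.* Each pair $(u,v)$ of free channels in consecutive layers gets its own window of the canvas. In that window the reserved channels inhibit all other free channels, and make $u$ emit an impulse. Channel $v$ then displays the masked kernel from $u$ to $v$. Since inhibited channels are exactly zero, the measurements do not disturb each other. The sum of all free channels is the picture. □

Next we execute the picture. Call $\boldsymbol z\in[-1,1]^m$ *regular* if every nonzero entry has $|z_e|>2^{-s-1}$ and every $2^sz_e+\frac12$ is at distance at least $2^{-s}$ from $\mathbb Z$.

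**Lemma 2** (Running a program). *On $E$, for every $(P,T,s)$-program $\Pi$, the last $L_*-4$ layers can be pruned so that the following holds. Let $\boldsymbol z$ be regular, and let $\Pi$ compute $f$ within $\varepsilon$ from $\boldsymbol z$. If the three channels of Lemma 1 are within $2^{-7s}$ of $\mathbf 1$, $\bar{\mathbf X}$ and $\mathbf A_{\boldsymbol z}$, then the output is within $\varepsilon+2^{-s}$ of $f(\mathbf X)$.*

*Proof idea.* Each cell acts as a processor. All cells share their weights, so an instruction is paid for once rather than $P$ times. A continuous network cannot digitize every real input correctly. We therefore run the program in many blocks of the canvas, with shifted rounding grids, and return the median. □

Together the two lemmas give the main result.

**Theorem 1** (One weight per bit). *Let $g$ be a plain or dilated host satisfying (1). With probability at least $1-\delta$, for every $(P,T,s)$-program $\Pi$ there is a mask on the weights outside the table with the following property.*

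*Complete it to a mask $\mathbf S$ by placing any $\boldsymbol p\in\{0,1\}^m$ on the table. If $\Pi$ computes $f$ within $\varepsilon$ from the file $\boldsymbol p$, or more generally from $\boldsymbol p\odot\boldsymbol w$, then*

$$\sup_{\mathbf X}\|g_{\mathbf S}(\mathbf X)-f(\mathbf X)\|_{\max}\le\varepsilon+2^{-s}.$$

*The mask outside the table can be found with $2^{O(s)}$ arithmetic operations.*

*Proof idea.* With high probability $\boldsymbol w$ is regular, and then so is every $\boldsymbol p\odot\boldsymbol w$. We compose Lemmas 1 and 2. Appendix B has the details. □

### 2.1 Discussion on Theorem 1

**Size analysis.** The host has $N\le d^2c^2L$ weights, so

$$m\ \ge\ N\Big(1-\frac{2c_*}{c}-\frac{2L_*}{L}\Big).\tag{2}$$

Hence $m=(1-o(1))N$ as soon as $c\gg c_*$ and $L\gg L_*$. Beyond these thresholds, it does not matter whether the weights are spent on channels, layers or kernel size. Conversely, suppose that $2^H$ functions are pairwise more than $2\varepsilon$ apart. Any network that contains them all within $\varepsilon$ needs $2^H$ masks, and so has at least $H$ weights.

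Our masks delete all free channels outside layers $L_*,\dots,L-L_*$, so those channels may be omitted. We call the result a *thin* host. Take a thin dilated host with $d=3$, $L=2L_*+2$ and $c=c_*+\lceil\sqrt{H/18}\rceil$. It accepts files of $H$ bits, has depth $O((T+s)s^4)$, and has

$$H+O\big(s^2\sqrt H+(T+s)s^8\big)\tag{3}$$

weights.

**Limitations.** The theorem counts weights, not operations. The canvas is polynomially larger than the image, so the ticket costs polynomially more to evaluate than the target. The lower-order terms are large at practical sizes, and we report no experiments. The theorem of da Cunha et al. (2022) keeps two advantages: its host has depth only $2\ell$, and one mask serves all image sizes.

**Generalizations.** Nothing is assumed about the activations of the target. Consider a forward pass made of $\ell$ matrix products, convolutions, reductions and entrywise arithmetic operations. With $s$ a large enough multiple of the word and address lengths, it is a program with $T=\ell\cdot\mathrm{poly}(s)$. This covers finite-precision attention, normalization, pooling, skip connections and tied parameters. On images whose pixels are multiples of $2^{-s}$ we have $\hat{\mathbf X}=\mathbf X$, so the ticket reproduces the program up to $2^{-s}$ with no continuity assumption. Finally, by homogeneity, the theorem holds for weights uniform on any layer-dependent symmetric intervals, up to one fixed factor on the output.

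## 3 APPLICATIONS

Let $\mathcal F$ be the set of all bias-free, stride-one, zero-padded ReLU CNNs such that:

- there are at most $k$ parameters and at most $\ell$ layers;
- every filter has $\ell_1$ norm at most $1$;
- the input and output tensors have at most $D^2$ entries, and the input entries lie in $[0,1]$.

Widths and kernel sizes are arbitrary. The norm condition is weaker than that of da Cunha et al. (2022), who bound the norm of a whole layer.

**Corollary 1** (All CNNs at once). *There is a universal integer $C'$ with the following property. Let $\varepsilon,\delta,\gamma\in(0,\frac12)$. Consider a host with $N$ weights, where $P$ is the least power of $4$ with $P\ge16ND^2$, $s=\lceil C'\log_2\frac{ND}{\varepsilon\delta}\rceil$ and $T=C'\ell s^2$. If $c\ge4c_*/\gamma$, $L\ge4L_*/\gamma$ and*

$$(1-\gamma)N\ \ge\ k\Big(\log_2\frac{\ell}{\varepsilon}+5\Big),$$

*then with probability at least $1-\delta$ the host contains every $f\in\mathcal F$ within $\varepsilon$. The masks can be found in time polynomial in $ND/(\varepsilon\delta)$.*

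The proof is in Appendix A. Here $L_*=O(\ell s^6)$ for dilated hosts and $L_*=O(\ell s^5D^2\sqrt N)$ for plain ones. For example, fix $D,\ell,\varepsilon,\delta$ and let $k\to\infty$. A plain $3\times3$ CNN with any number of channels between $\log^3k$ and $k^{1/5}$ then needs only $(1+o(1))k(\log_2(\ell/\varepsilon)+5)$ weights.

The coefficient of $\log_2(1/\varepsilon)$ cannot be lowered. If $k=r^2$ with $r\le D^2$, then $\mathcal F$ includes all $r\times r$ matrices with rows in the unit $\ell_1$ ball. If two of them are within $\varepsilon$ of one function on $[0,1]^r$, their rows differ by at most $4\varepsilon$ in $\ell_1$ norm. One subnetwork therefore serves at most a fraction $(4\varepsilon)^k$ of their volume, and any host needs $k(\log_2(1/\varepsilon)-2)$ weights.

Counting proves optimality only for large families. The next statement holds for every family, even a single function.

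**Corollary 2** (No other host is better). *Let $h(\boldsymbol z,\cdot)$ be any network with at most $m$ weights $\boldsymbol z$. Suppose that one $(P,T,s)$-program computes its output, truncated to $[-1,1]$, within $\gamma$ from every $\boldsymbol z$ with entries in $[-1,1]$. Let $\mathcal G$ be any set of functions with values in $[-1,1]^{D\times D}$.*

*If $h$ with i.i.d. $\mathrm{Unif}([-1,1])$ weights contains all of $\mathcal G$ within $\varepsilon$ with probability $\pi$, then the host of Theorem 1 contains all of $\mathcal G$ within $\varepsilon+\gamma+2^{-s}$ with probability at least $\pi-\delta$.*

*Proof.* Use the first entries of the table as the weights of $h$. With probability at least $\pi-\delta$, the conclusion of Theorem 1 holds and $h$ contains $\mathcal G$. If $h(\boldsymbol p\odot\boldsymbol w,\cdot)$ is within $\varepsilon$ of $f$, so is its truncation. The program then computes $f$ within $\varepsilon+\gamma$ from $\boldsymbol p\odot\boldsymbol w$. □

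A dense or convolutional ReLU network $h$ of depth $\ell$ has such a program with $s=O(\ell\log m+\log\frac{D}{\gamma\delta})$ and $T=O(\ell s^2)$ (Appendix A). When $s=m^{o(1)}$, (3) shows that a thin host with $(1+o(1))m$ weights matches $h$ on every target.

## 4 TECHNICAL ANALYSIS

### 4.1 Notation and Conventions

Let $\mathbb T=\{-\frac{d-1}2,\dots,\frac{d-1}2\}^2$. For a layer with dilation $\Delta_t$,

$$(\mathbf W^t*\mathbf Y)_v(\omega)=\sum_u\sum_{\tau\in\mathbb T}W^t_{\tau,u,v}\,Y_u(\omega+\Delta_t\tau),$$

where $\mathbf Y$ vanishes outside the canvas. Layer $0$ is the input. Every weight outside the table is pruned unless we say that it is kept.

Constants in $O(\cdot)$ are absolute and do not depend on $C$. Since $2^s\ge c>C$, we may assume that $s$ exceeds any such constant.

**Layout of the picture.** The canvas splits into $J=4D^2$ *blocks* of size $Q\times Q$. The low $\log_2Q$ bits of the two coordinates of a cell form its processor number. The remaining bits form its block number $j\in\{0,\dots,J-1\}$.

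Let $d'$ be the power of two with $2d\le d'<4d$, and put $\beta=1/d'^2$. By (1), $d'\le Q$, so $2^{-s}\le\beta\le1/(4d^2)$. Put $t_0=L_*$ and $t_1=L-L_*$.

Split each block into $d'\times d'$ *tiles*. Consider the triples $(t,u,v)$ where $t_0<t\le t_1$ and $u,v$ are free channels of layers $t-1,t$. There are $m/d^2\le P/d'^2$ of them. Assign them, in lexicographic order, to the first tiles of each block.

The *window* of such a tile is its top-left $d\times d$ square. If $o$ is its center, the cell $o-\tau$ represents the weight $W^t_{\tau,u,v}$, with offset $2$ if $\tau=0$ and $1$ otherwise. Order the table by tile, and then row by row within the window. This defines $\omega_e$ and $a_e$. Distinct windows are more than $d$ cells apart in some coordinate.

**The event $E$.** Put $\eta=2^{-10s}$ and $n=10C_0s$, with $C_0$ as in Lemma 3 of Appendix C. Among the reserved channels of each hidden layer, single out $R=O(s)$ *registers* and $4R$ disjoint *groups* of $n$ channels. The number $R$ is large enough for the constructions below. These channels fit within $c_*$ when $C$ is large.

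Consider a channel $u$ of layer $t-1$, a group $\mathbb G$ of layer $t$, a channel $v$ of layer $t+1$, and $\tau\in\mathbb T$. The event $E$ says that, for all such choices:

1. every $\alpha\in[-6,6]$ is within $\eta$ of a subset sum of the numbers $\sigma(W^t_{0,u,i})\,W^{t+1}_{\tau,i,v}$, $i\in\mathbb G$;
2. some $i\in\mathbb G$ has $W^t_{0,u,i}\ge\frac12$.

There are at most $Lc^3d^2\le\delta2^{3s}$ choices. The first condition fails with probability at most $\eta$ by Lemma 3, and the second with probability $(3/4)^n\le\eta$. Thus $\mathbb P(E)\ge1-\delta/2$. We assume $E$ for the rest of this section.

### 4.2 Computing on the Canvas

**Links.** A *link* from $u$ in layer $t-1$ to $v$ in layer $t+1$, with coefficient $\alpha\in[-6,6]$, adds $\alpha'Y_u(\omega+\Delta_{t+1}\tau)$ to the pre-activation of $v$, where $|\alpha'-\alpha|\le\eta$. Input and hidden channels are non-negative, so a group in layer $t$ can provide links in either of two ways.

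- *One source.* Keep only the central weights from $u$ into the group. Channel $i$ then equals $\sigma(W^t_{0,u,i})Y_u$. For each $(v,\tau)$, keep the outgoing weights of the subset given by $E$. This provides any number of links out of $u$.
- *One destination.* Keep only the central weights from the group to $v$. For each source $u$, keep the positive central weights from $u$ into the subset given by $E$. The ReLU acts as the identity on the group. This provides any number of links into $v$, with $\tau=0$.

We can also copy a channel across three layers. Keep one weight $W\ge\frac12$ from it into a group, and continue from that channel with a link of coefficient $1/W$. We call this a *delay*. Its relative error is at most $\eta$.

**Steps.** A *step* goes from an even layer to the next even layer. It replaces each register with the ReLU of a linear combination of at most three registers, possibly displaced, using one group per source. Registers that are not mentioned are copied.

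In our constructions all registers stay in $[0,6]$, as the formulas below show. A step therefore errs by at most $18\eta$, and a register that is only copied drifts by at most $18L\eta\le2^{-8s}$ in total.

Let $\lambda\in\{2^{-8s},2^{-7s}\}$, and suppose that one register starts within $\lambda$ of $\mathbf 1$. It supplies all constant terms. Any fixed formula in linear combinations and ReLUs is then evaluated, on the actual values of its arguments, with additive error $O(\lambda)$. This bound includes all later drift. We use the following operations.

**(a) Order.** We have $\min(Y,Y')=Y-\sigma(Y-Y')$ and $\max(Y,Y')=Y'+\sigma(Y-Y')$. We put $\mathrm{clip}(Y)=\min(\sigma(Y),1)$.

**(b) Gates.** Suppose that, at some cell, $B$ and $B'$ are within $\frac1{10}$ of bits. There $\mathrm{clip}(5-3B-3B')$ is exactly the NAND of these bits, and $\mathrm{clip}(3B-1)$ is exactly the first bit. The computed results are thus within $O(\lambda)$ of the correct bits, with a constant that does not depend on earlier errors. We call such values *clean*, and we call the second operation *cleaning*. At other cells the results still lie in $[0,1+O(\lambda)]$.

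On $O(s)$-bit integers, addition and comparison take $O(s)$ gates, and multiplication and division take $O(s^2)$ gates. All of them use $O(s)$ registers. Iterating $Y\leftarrow(Y+B)/2$ converts bits to the binary fraction that they spell, with error $O(\lambda)$.

**(c) Selection.** For $Y_0,Y_1\in[0,2]$ and a clean bit $B$, the value $\sigma(Y_0-3B)+\sigma(Y_1+3B-3)$ is $Y_B+O(\lambda)$.

**(d) Shifts.** A register can be shifted by $\pm2^i$ along an axis, for $2^i<M$, in at most $\rho$ steps. A plain host makes $2^i$ unit shifts. A dilated host waits for the right dilation.

**(e) Coordinates.** Let $B_i(x)$ be bit $i$ of one coordinate $x$. The top bit is $\mathbf 1$ shifted by $M/2$. The others satisfy

$$B_i(x)=B_{i+1}(x)\oplus B_{i+1}(x+2^i),$$

and this remains true when $x+2^i\ge M$ and the last term is a padded zero. So $O(\rho s)$ steps produce all coordinate bits, clean at every cell.

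**(f) Exchanges.** Let $Y$ take values in $[0,2]$, and fix a coordinate bit. Shift $Y$ in both directions and select according to that bit. Each cell obtains, up to $O(\lambda)$, the value of $Y$ at the cell that differs from it in this bit. The values at all other cells are irrelevant to this guarantee. We clean every exchanged bit.

### 4.3 Reading the Mask (Proof of Lemma 1)

Take $\lambda=2^{-8s}$.

**Labels.** Number the free channels of each layer from $0$. Give channel number $i$ of layer $t$, for $t_0\le t\le t_1$, the *name* $t(c-c_*)+i$. Names are distinct, positive, and smaller than $2^s$.

Each cell gets two $s$-bit labels $\nu^0,\nu^1$. In the tile assigned to $(t,u,v)$:

- $\nu^{t\bmod2}$ is the name of $v$ on the whole window;
- $\nu^{(t-1)\bmod2}$ is the name of $u$ at the center $o$.

All other labels are zero. The labels are obtained from the coordinate bits by a constant number of arithmetic operations. Hence, by layer $t_0-4$, the registers can hold $\mathbf 1$, $\bar{\mathbf X}$, and the bits of both labels together with their complements, all within $O(\lambda)$.

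Copy these registers to layer $t_0-1$ by delays. From then on, copy them by links along the even layers and, separately, along the odd layers. They are now available, within $O(\lambda)$, in every layer from $t_0-2$ to $t_1+4$.

**Inhibition.** Let $y$ be a free channel of layer $t'\in\{t_0,\dots,t_1\}$. Let $H_y(\omega)$ be the Hamming distance between the name of $y$ and $\nu^{t'\bmod2}(\omega)$. It is a sum of $s$ registers, each a label bit or its complement. With $s+1$ links from layer $t'-2$, we obtain

$$Y_y(\omega)=\sigma\big(Z_y(\omega)+\beta-H_y(\omega)+O(s\lambda)\big).\tag{4}$$

Here $Z_y$ is the contribution of the free channels of layer $t'-1$ through the masked table, and $Z_y=0$ if $t'=t_0$. These links do not depend on $\boldsymbol p$.

Write $z^t_{\tau,u,v}$ for the entries of $\boldsymbol z=\boldsymbol p\odot\boldsymbol w$. We claim that each free channel is exactly zero at the cells that do not carry its name, and that in the window of $(t,u,v)$

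$$Y_u(o)=\beta+O(s\lambda),\qquad Y_v(o-\tau)=\beta\,(1+z^t_{\tau,u,v})+O(s\lambda).\tag{5}$$

We use induction on the layer $t'$ of $y$. At each cell, at most one free channel of layer $t'-1$ is nonzero, and its value is at most $3\beta$. Therefore $|Z_y|\le3\beta d^2\le\frac34$.

If $\omega$ does not carry the name of $y$, then $H_y(\omega)\ge1$. Since $\beta\le\frac1{36}$, the argument of $\sigma$ in (4) is negative, and $Y_y(\omega)=0$.

Otherwise $H_y(\omega)=0$, and $\omega$ lies in the window of a triple $(t,u,v)$ with $y\in\{u,v\}$. The neighborhood $\omega+\mathbb T$ meets no other window. There are two cases.

- If $y=u$, then $\omega=o$. No channel of layer $t-2$ is named in this window, so $Z_u(o)=0$.
- If $y=v$, the only nonzero free value of layer $t-1$ in this window is $Y_u(o)$. So $Z_v(o-\tau)=z^t_{\tau,u,v}Y_u(o)$.

Substituting in (4), and using $1+z^t_{\tau,u,v}\ge0$, gives (5). Each estimate involves at most two uses of (4), so the constants do not grow with the layer. This proves the claim.

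**Collection.** Use one more register as an accumulator, initially zero in both parities. For $t_0\le t\le t_1$, the accumulator of layer $t+2$ receives a link of coefficient $1$ from the accumulator of layer $t$. Through one group with a single destination, it also receives such a link from every free channel of layer $t$.

The even accumulator is complete in layer $t_1+2$ and the odd one in layer $t_1+1$. Add them in layer $t_1+4$, by a link and a delay.

At each cell, at most two free channels of the whole network are nonzero. By (5), the sum is $\mathbf A_{\boldsymbol z}+O(s\lambda)$, and $O(s\lambda)\le2^{-7s}$. Each layer has used at most $R$ groups for links out of registers, $2R$ for delays, and one for collection. □

### 4.4 Running a Program (Proof of Lemma 2)

Take $\lambda=2^{-7s}$, and compute the coordinate bits again.

**Digitization.** Suppose that a register is within $O(2^s\lambda)$ of $y\in[0,1)$ at some cell, and that

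$$\operatorname{dist}(2^{s+2}y,\mathbb Z)\ge2^{-s}.\tag{6}$$

We extract the bits of $\lfloor2^{s+2}y\rfloor$. Put $y_0=y$. For $i=0,\dots,s+1$:

1. start from $\sigma(y_i-\frac12)$ and apply $x\mapsto\mathrm{clip}(2x)$ a total of $2s+2$ times;
2. clean the result, and call it $B_i$;
3. set $y_{i+1}=\mathrm{clip}(2y_i-B_i)$.

In exact arithmetic $y_i$ is the fractional part of $2^iy$. By (6), $|y_i-\frac12|\ge2^{-2s-2}$, so item 1 returns exactly the next binary digit of $y$.

In the host, as long as the earlier digits are clean and correct, the error in $y_i$ at most doubles and grows by $O(\lambda)$ in each round. It is thus $O(2^{2s}\lambda)$. The error after item 1 is then $O(2^{4s}\lambda)<\frac1{10}$, so $B_i$ is clean and correct too.

The procedure takes $O(s^2)$ steps. Where (6) fails, its results still lie in $[0,1+O(\lambda)]$.

**Loading the data.** By at most $s$ doublings, form $y=\mathbf A_{\boldsymbol z}/(4\beta)+2^{-s-3}$, with error $O(2^s\lambda)$. The number $2^{s+2}y$ equals $2^s(a_e+z_e)+\frac12$ at the copies of $\omega_e$, and $\frac12$ elsewhere. Since $\boldsymbol z$ is regular, (6) holds at every cell. Digitization gives $a_e+z_e$, rounded to the nearest multiple of $2^{-s}$, in every block.

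Next, copy $\bar{\mathbf X}$ to all blocks: for each bit of the block number, exchange and take the maximum. In block $j$, at a cell with pixel value $x$, digitize $y=(x+2^{-s}j/J)/4$. Where (6) holds, this yields

$$\hat x^{(j)}=2^{-s}\lfloor2^sx+j/J\rfloor\in[0,1],\qquad|\hat x^{(j)}-x|<2^{-s}.$$

Call a block *good* if (6) holds at all its cells. Since $2^{-s}\le1/(2J)$, each value $x$ violates (6) for at most one $j$. Counting the padding, there are at most $D^2+1$ values. So at most $D^2+1<J/2$ blocks are not good.

**Instructions.** Keep the memory of the processors in $10s$ registers. Gates are provided by (b).

For reads we use the bitonic network of Batcher (1968). It sorts $2^a$ keys in $a(a+1)/2$ rounds. Each round compares the positions that differ in one prescribed bit. Whether a position keeps the smaller or the larger key is determined by at most two of its bits.

Processor $q$ creates two records of the form (key, type, data, origin):

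$$(q,\ 0,\ \text{the bit it offers},\ 2q)\qquad\text{and}\qquad(\text{the address it reads},\ 1,\ 0,\ 2q+1).$$

They occupy positions $2q$ and $2q+1$. We then proceed as follows.

1. Sort the $2P$ records lexicographically.
2. At each position, compute the lexicographic maximum of (key, data) over all positions up to it, and overwrite the data field with the data of this maximum.
3. Sort by origin.

After the first sort, each request follows the offer with the same key, and no larger key precedes it. So item 2 gives it the requested bit, and item 3 returns it to its sender.

Item 2 takes one round per position bit, from lowest to highest. Each position keeps its prefix maximum and the total maximum within its current subcube. It obtains the total of its partner and merges it into its own total. If its current position bit is $1$, it also merges it into its prefix maximum.

Each round uses $O(s)$ exchanges and gates, so a read takes $O(\rho s^3)$ steps. All these exchanges stay within a block. By (b) and (f), the computation is correct in every good block, whatever happens in the others.

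Processor $e<m$ now computes $\omega_e$ and $a_e$ with $O(s^2)$ gates. It fetches the digitized value at $\omega_e$ with $s+2$ reads and subtracts $a_e$. The result is the number nearest to $z_e$. By regularity, it is nonzero exactly when $z_e\ne0$. After $O(s)$ more gates, every good block is in the initial state of Definition 1, and we run $\Pi$.

Good block $j$ ends with $\Pi(\boldsymbol z,\hat{\mathbf X}^{(j)})$, which is within $\varepsilon$ of $f(\mathbf X)$.

**Output.** Convert the $s+2$ output bits to a binary fraction $Y$. It lies in $[0,1+O(\lambda)]$ everywhere. In good blocks, $4Y-2$ is the output of $\Pi$ up to $O(\lambda)$.

For each processor number, sort the $J$ real values of $Y$ across the blocks. We use the bitonic network again, now with (a), (c) and (f). The selecting bits depend only on the coordinates, so they are clean everywhere. Each round is $1$-Lipschitz in maximum norm, so the total error is $O(s^2\lambda)$.

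One exchange moves the entry in position $J/2$ to block $0$. At least $J/2$ entries are at most this one, and at least $J/2$ are at least this one. It therefore lies between two values that come from good blocks.

Copy it up to the last step, which has no final ReLU and outputs $4Y-2$. The result is within $\varepsilon+O(s^2\lambda)\le\varepsilon+2^{-s}$ of $f(\mathbf X)$. We have used $O(s)$ registers and $O(\rho(T+s)s^3)$ steps, which fit in $L_*-4$ layers when $C$ is large. □

## A ENCODING AND EVALUATING A CNN (PROOF OF COROLLARY 1)

**Encoding.** Let $f\in\mathcal F$ and $b=\lceil\log_2(\ell/\varepsilon)\rceil+1$. In a filter with $F$ entries, round each entry toward zero to a multiple of $2^{-b}/F$. The filter moves by at most $2^{-b}$ in $\ell_1$ norm, and its norm stays at most $1$. All layers are $1$-Lipschitz in maximum norm and all activations are bounded by $1$. Hence $f$ changes by at most $\ell2^{-b}\le\varepsilon/2$.

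Write each rounded entry as $\pm(2^bh_i+r_i)2^{-b}/F$, with integers $h_i\ge0$ and $0\le r_i<2^b$. The $h_i$ sum to at most $F$ within a filter, and so to at most $k$ overall. Following Elias (1974), store the signs and the $r_i$ directly, and store each $h_i$ as $h_i$ zeros followed by a one. The file has at most

$$k(b+3)\le k\big(\log_2(\ell/\varepsilon)+5\big)$$

bits. By (2) and the hypotheses, this is at most $m$. Pad the file with zeros.

**Evaluation.** We use a constant number of words of $O(\log(P/\varepsilon))$ bits per processor, which fit in memory when $C'$ is large. The shapes of the layers are written into the program. This is allowed because Theorem 1 holds for all programs simultaneously.

Recursive doubling gives the prefix sums of the unary part of the file. By binary search, processor $i$ locates the two consecutive ones that delimit $h_i$, and it recovers weight $i$. This takes $O(s^2)$ instructions.

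For each layer, assign a processor to each pair of a position and a weight. There are at most $kD^2\le P$ pairs. Each processor computes two addresses, reads its weight and its activation, and multiplies them. The products are summed along binary trees, and the ReLU is applied in the hidden layers. A layer takes a constant number of multiplications and divisions, and $O(\log k)$ word additions and word reads. That is $O(s^2)$ instructions, so $T=C'\ell s^2$ suffices.

The target has at most $k$ layers. With $b'$ fractional bits, rounding therefore contributes an error $O(k^22^{-b'})$. This is at most $\varepsilon/4$ for some $b'=O(\log(k/\varepsilon))$. The rounding of the input and Theorem 1 each add at most $2^{-s}\le\varepsilon/8$. The total error is at most $\varepsilon$.

Finally, $m\le N$, $Lc\le N$ and $M\le16D^2\sqrt N$, so (1) holds when $C'$ is large. □

For the remark after Corollary 2, use the same evaluation with the weights read from $\boldsymbol z$. At depth $\ell$, the activations and the amplification of errors are at most $m^{O(\ell)}$. Words of $O(\ell\log m+\log(D/\gamma))$ bits therefore suffice.

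## B ONE WEIGHT PER BIT (PROOF OF THEOREM 1)

An entry of $\boldsymbol w$ has $|w_e|\le2^{-s-1}$ with probability $2^{-s-1}$. The number $2^sw_e+\frac12$ is within $2^{-s}$ of $\mathbb Z$ with probability $2^{1-s}$. By (1), the probability that either happens for some $e$ is at most $3m2^{-s}\le\delta/2$.

So, with probability at least $1-\delta$, the event $E$ holds and $\boldsymbol w$ is regular with no zero entry. This event depends on neither $\Pi$ nor $\boldsymbol p$. On it, $\boldsymbol z=\boldsymbol p\odot\boldsymbol w$ is regular for every $\boldsymbol p$, and $\mathbf 1_{z_e\ne0}=p_e$.

Prune the first $L-L_*+4$ layers by Lemma 1 and the others by Lemma 2. Neither mask depends on $\boldsymbol p$. For every input, the conclusion of Lemma 1 is the hypothesis of Lemma 2, and the error bound follows.

The mask consists of $2^{O(s)}$ links. Each is found by examining $2^n=2^{O(s)}$ subsets. □

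## C RANDOM SUBSET-SUM THEOREM

We use the following published result.

**Theorem 2** (Lueker, 1998, Corollary 3.3). *Let $X_1,\dots,X_n$ be i.i.d. bounded random variables whose law dominates a positive multiple of the uniform law on an interval centered at $0$. Let $\mu_+=\mathbb E\,\sigma(X_1)$, $\mu_-=-\mathbb E\,\sigma(-X_1)$ and $\xi>0$. There are $a,b>0$, independent of $n$, such that*

$$\mathbb E\Big[\max_{\alpha\in[(\mu_-+\xi)n,\,(\mu_+-\xi)n]}\ \min_{\mathbb I\subseteq\{1,\dots,n\}}\Big|\alpha-\sum_{i\in\mathbb I}X_i\Big|\Big]\le ae^{-bn}.$$

The next consequence is derived as in da Cunha et al. (2022, Section 4.2), with a longer interval.

**Lemma 3.** *There is an integer $C_0\ge3$ with the following property. Let $\eta\le\frac12$ and $n\ge C_0\log_2(1/\eta)$, and let $U_1,V_1,\dots,U_n,V_n$ be i.i.d. $\mathrm{Unif}([-1,1])$. With probability at least $1-\eta$, every $\alpha\in[-6,6]$ is within $\eta$ of a subset sum of $\sigma(U_1)V_1,\dots,\sigma(U_n)V_n$.*

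*Proof.* Apart from an atom at $0$, the variable $\sigma(U_1)V_1$ has density $\frac14\ln(1/|x|)$ on $[-1,1]$. This is at least $\frac14\ln2$ on $[-\frac12,\frac12]$. Also $\mu_\pm=\pm\frac1{16}$.

Apply Theorem 2 with $\xi=\frac1{32}$. For $n\ge192$, its interval contains $[-6,6]$. By Markov's inequality, the failure probability is at most $ae^{-bn}/\eta$, which is at most $\eta$ when $C_0$ is large. □
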